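# COUNTER EXAMPLES FOR ALL DETERMINISTIC EVALUATION–IMPROVEMENT PROCEDURES FOR THE AVERAGE OPTIMALITY EQUATIONS WITH COMPACT ACTION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider finite-state, compact-action Markov decision chains whose multichain average optimality equations have a solution. We allow any deterministic procedure that uses, per iteration, finitely many action evaluations and exact, possibly nested, improvement steps, with unrestricted computation in between. For every such procedure there is a four-state chain with $C^\infty$ data on which the computed relative value vectors do not approach the set of solutions. If a bound on some solution is known, this set can be approached, but on five-state chains no procedure always converges to a point of it. Conversely, two successive limits always yield a solution. One limit is enough for at most three states, for real analytic data on an interval, and when the number of minimal closed sets is continuous in the policy.

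## 1. INTRODUCTION.

With finitely many states and actions, the average optimality equations can be solved by the policy improvement procedure (PIP), or by the successive approximation method of Federgruen and Schweitzer [1]. For compact action sets, Schweitzer [2] determined when a solution $(g,v)$ exists. Convergence of the PIP in the unichain case was studied by Hordijk and Puterman [3] and by Golubin [4], who corrected one of their results and proved convergence when some state is recurrent under all policies. For the related multichain robust models, Wang and Atia [5] assume only solvability and give an iteration whose estimates of $g$ converge.

Dekker [6] gave two examples in which a solution exists but the PIP does not deliver it. In the first, an irrationality argument shows that the iterates never reach the policy at which the second optimality equation comes into play, and the improvement operator is discontinuous there. In the second, the bias vectors oscillate. These examples concern one algorithm, and leave open whether a better one solves the equations whenever they are solvable.

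We show that no deterministic procedure built from evaluations and improvement steps does so. With four states, every such procedure fails on some model even to approach the solution set (Theorem 1). With five states, convergence fails even if a solution with $\|v\|\le1$ is promised (Theorem 2). Theorem 3 shows how far this goes. In Theorem 1, four states cannot be replaced by three, $C^\infty$ by analytic, or one limit by two, and $v$ cannot be replaced by $g$ (Lemma 4). Theorem 3 also covers both examples of [6], so those two failures can be avoided by changing the algorithm.

Counting the limits needed to solve a problem is the idea behind Hansen's solvability complexity index [7]; Neumann and Pauly [8] study it for machines with exact comparisons. Our diagonal arguments are of the kind familiar from limiting recursion [9]. Impossibility results for learning bias optimal policies of finite models from samples are given in [10]. The difficulty in our setting is that an improvement step is exact and ranges over infinitely many actions. Indeed, if $g$ is known exactly, a single limit suffices. We therefore turn Dekker's irrationality argument into a counting argument that keeps the exact value of $g$ from any given procedure.

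## 2. THE MODEL.

The state space is $E=\{1,\dots,N\}$ and the action sets $A(i)$ are compact metric spaces. The reward $r_i(a)$ and the row $P_i(a)=(P_{ij}(a))_j$ of transition probabilities are continuous in $a$; we call them the *data*. Policies are stationary and deterministic. Policy $f$ has transition matrix $P(f)$, Cesàro limit matrix $\Pi(f)$ and average reward $g(f)=\Pi(f)r(f)$. Norms and distances refer to the maximum norm.

The average optimality equations are

$$\max_{a\in A(i)}P_i(a)g=g_i,\qquad i\in E, \tag{1}$$

$$\max_{a\in A_g(i)}\,[\,r_i(a)+P_i(a)v\,]=g_i+v_i,\qquad i\in E, \tag{2}$$

where $A_g(i)$ is the set of maximizers in (1). Its elements are called *conserving*. A model is *solvable* if (1)–(2) has a solution.

In any solution, $g$ is the maximal average reward $g^*$. Indeed, $P(f)g\le g$ and $\Pi(f)(g-P(f)g)=0$, so every policy $f$ is conserving in its recurrent states. By (2), $g(f)\le\Pi(f)g\le g$, with equality if $f$ attains the maxima in (2).

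For a solvable model put

$$(Tv)_i=\max_{a\in A_{g^*}(i)}[\,r_i(a)+P_i(a)v\,]-g^*_i,\qquad V=\{v: Tv=v\}.$$

The solutions are the pairs $(g^*,v)$ with $v\in V$.

A model is *smooth* if $A(i)=[0,1]$ for all $i$, the rewards lie in $[-1,1]$, and the data are $C^\infty$ with $j$-th derivatives bounded by $c_j$. Here $c_1,c_2,\dots$ are absolute constants, large enough for the constructions of Sections 4 and 5.

## 3. ITERATIVE PROCEDURES FOR THE AVERAGE REWARD.

A procedure knows $E$ and the action sets. It learns about the data through two kinds of *queries*.

- **Evaluation.** Given $i$ and $a\in A(i)$, the answer is $(r_i(a),P_i(a))$.
- **Improvement.** Given $i$ and linear forms $\ell_1,\dots,\ell_k$ in $(r_i(a),P_i(a))$, the form $\ell_1$ is maximized over $A(i)$, then $\ell_2$ over the maximizers of $\ell_1$, and so on. The answer consists of all the maxima and the full sets of maximizers.

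All numbers are exact reals. A *routine* is a deterministic rule which, given the answers so far, either asks another query or stops with an output. It need not be computable, but it must stop on every model of the class under consideration. A *procedure* is a sequence of routines with outputs $v^{(1)},v^{(2)},\ldots\in\mathbb R^N$.

This includes the PIP with any normalization and any deterministic switching rule, as well as value iteration and its damped or anchored versions. It also includes methods that solve a sequence of discounted problems to prescribed accuracies. A procedure may approximate all the data of a smooth model uniformly, as closely as it likes.

Let $\Theta$ be the set of 0–1 sequences that are not eventually constant, with the product topology. Let $Z$ be a separable metric space. Consider a family of models indexed by $(\theta,z)\in\Theta\times Z$, with common state and action sets. The family *hides* $\theta$ if for each query $Q$ there is a countable set $B(Q)\subset\Theta$ such that the answer to $Q$ is locally constant on $(\Theta\setminus B(Q))\times Z$.

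**LEMMA 1.** *If a family hides $\theta$, then for every procedure there is a $\theta\in\Theta$ for which each $v^{(n)}$ is a locally constant function of $z$.*

**PROOF.** Call an answer to $Q$ *regular* if it occurs for some $(\theta,z)$ with $\theta\notin B(Q)$. A locally constant function on a separable space has countable range, so each query has countably many regular answers. Hence only countably many queries can be asked, by any of the routines, after a finite (possibly empty) history of regular answers. Choose $\theta$ outside $B(Q)$ for all these queries.

By induction, every answer received in a model with this $\theta$ is regular. For given $z$, a routine asks finitely many queries, and their answers do not change on a neighbourhood of $z$. On that neighbourhood the whole run is the same. □

We next describe the action sets from which the examples are built. Put

$$\rho_m=4^{-m^2}\quad(m\ge0),\qquad \kappa=\sum_{m\ge1}\rho_m<\tfrac13 .$$

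For a 0–1 sequence $\omega$ let $[\omega]_m=\sum_{k=1}^m\rho_k\omega_k$ and $[\omega]=[\omega]_\infty$. Since $\sum_{k>m}\rho_k<2\rho_{m+1}<\rho_m$, the number $[\omega]$ determines $\omega$. For $\theta\in\Theta$ we have $[\theta]_m<[\theta]$ for all finite $m$. The complementary sequence $\bar\theta$ also lies in $\Theta$, and $[\theta]+[\bar\theta]=\kappa$.

Let $W$ be the compact space of pairs $a=(u,\omega)$, where $\omega$ is a 0–1 sequence and $u$ is a sequence over the six symbols $0,1,\pm e_1,\pm e_2$. Here $e_1,e_2$ are the unit vectors of $\mathbb R^2$. A *tree* $S$ is a set of finite 0–1 words that contains the empty word and is closed under taking prefixes. Given $\theta$ and $S$, the *depth* of $a$ is

$$m=\sup\{k\ge 0:\ u_1\cdots u_k=\theta_1\cdots\theta_k,\ \ \omega_1\cdots\omega_k\in S\}.$$

Define

$$q=[\theta]_m,\qquad x=(0,[\omega]_m)+\xi,\qquad s=\frac{2+x_1}{4},\qquad p=\frac{1+x_2}{16},$$

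where $\xi=\rho_mu_{m+1}$ if $m<\infty$ and $u_{m+1}\in\{\pm e_1,\pm e_2\}$, and $\xi=0$ otherwise. Then $x\in[-1,1]^2$, $s\in[\frac14,\frac34]$ and $p\in[0,\frac18]$. We shall use three properties.

- **(W1)** We have $q\le[\theta]$, with equality exactly at infinite depth. At infinite depth, $s=\frac12$ and $p=(1+[\omega])/16$.
- **(W2)** The set of elements of depth at most $m$, and the values of $q,x$ on it, depend only on $\theta_1,\dots,\theta_{m+1}$ and on the words of $S$ of length at most $m+1$.
- **(W3)** If two elements agree in their first $m$ places, their values of $(q,x)$ differ by at most $4\rho_m$.

The first two are immediate. In (W3), either both depths are below $m$ and the values are equal, or both values lie within $2\rho_m$ of $([\theta]_m,(0,[\omega]_m))$.

**LEMMA 2.** *Let $\varphi=s(\lambda+\mu q)+\nu p$, and let $\theta^0\in\Theta$ satisfy $(\lambda+\mu[\theta^0],\nu)\ne(0,0)$. There is an $m$ such that, for every $\theta$ agreeing with $\theta^0$ in the first $m$ places and for every tree, all maximizers of $\varphi$ on $W$ have depth at most $m$.*

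**PROOF.** The function $\varphi$ is a polynomial in $(q,x)$. It is affine in $x$, with gradient $((\lambda+\mu q)/4,\ \nu/16)$. Hence there is a $\gamma>0$ such that, for all large $m$, one component of this gradient at $q=[\theta^0]_m$ has absolute value at least $\gamma$.

Let $a=(u,\omega)$ have depth greater than $m$, and put $b=([\theta]_m,(0,[\omega]_m))$. The point $(q,x)$ belonging to $a$ is within $3\rho_{m+1}$ of $b$. So the value of $\varphi$ at $a$ is at most $\varphi(b)+C\rho_{m+1}$, where $C$ depends only on $\lambda,\mu,\nu$.

Replacing $u_{m+1}$ by a suitable $\pm e_j$ gives an element of depth exactly $m$ whose value is at least $\varphi(b)+\gamma\rho_m$. Since $\rho_{m+1}/\rho_m\to0$, this is strictly larger when $m$ is large. □

The next lemma passes from such action sets to the interval $[0,1]$.

**LEMMA 3.** *Consider a family of models whose action sets are compact subsets of $[0,1]$ containing $0$ and $1$. Suppose that the data $D=(r_i,P_i)$ satisfy*

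$$\|D(a)-D(a')\|\le L_j|a-a'|^j,\qquad j=1,2,\dots \tag{3}$$

*Then the data have $C^\infty$ extensions to $[0,1]$, with bounds on the derivatives depending only on the $L_j$. The extension preserves bounds on the rewards, the solutions of (1)–(2), the operator $T$, and the property of hiding $\theta$.*

**PROOF.** Fix a strictly increasing $C^\infty$ map $\chi$ of $[0,1]$ onto itself whose derivatives all vanish at both ends. On each gap $(a,a')$ of $A(i)$ put

$$D(y)=D(a)+\chi\Big(\frac{y-a}{a'-a}\Big)\,(D(a')-D(a)).$$

In a gap of length $l$, at distance $\delta$ from the nearer end, the $j$-th derivative is

$$O\big((\delta/l)^2\,l^{-j}\,L_{j+2}\,l^{j+2}\big)=O(\delta^2).$$

Likewise $D(y)-D(a)=O(|y-a|^2)$ for $a\in A(i)$ and $y\in[0,1]$. By induction all derivatives exist, vanish on $A(i)$, and are bounded as claimed.

The data of a new action are a strict convex combination of those at the ends of its gap. Thus the action survives a sequence of linear maximizations exactly when both ends do, and no maximum changes. This preserves (1), (2) and $T$. It also shows that each answer in the extended model is a fixed function of at most two answers in the original one. □

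## 4. CONVERGENCE IN THE GENERAL CASE.

**THEOREM 1.** *For every procedure and every $K>0$ there is a smooth solvable model with four states in which*

$$\limsup_{n\to\infty}\ \operatorname{dist}(v^{(n)},V)>K\qquad\text{and}\qquad\limsup_{n\to\infty}\|Tv^{(n)}-v^{(n)}\|>0 .$$

**PROOF.** We first define a family of models and solve its optimality equations. We then show that it hides $\theta$, and finally select a member on which the procedure fails.

*The models.* Let $Z_0=\prod_{k\ge1}\{k,k+1,\dots,\infty\}$ with the product topology, where in each factor the integers converge to $\infty$. Let $Z$ consist of the $z\in Z_0$ with at most one infinite entry. Fix $(\theta,z)\in\Theta\times Z$.

States 1 and 2 are absorbing, with rewards $-1$ and $1$.

In state 4 the action set is $W$, with the sequence $\theta$. The tree consists of the all-zero words together with, for each $k$, the words of length at most $z_k$ whose only 1 is in place $k$. The reward is $0$ and

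$$P_{41}=\frac{s(1-q)-p}{2},\qquad P_{42}=\frac{s(1+q)-p}{2},\qquad P_{43}=p,\qquad P_{44}=1-s .$$

These are probabilities, because $s(1-q)\ge\frac16>p$.

In state 3 there is an action $*$ with reward $0$ and $P_{33}=1$. In addition, for each $k\ge1$ there is a copy of $W$, called *block $k$*. It uses the sequence $\bar\theta$ and the tree of all-zero words of length at most $z_k$. On block $k$ the reward is $\rho_k$ and, with $\sigma=\rho_k^3s$,

$$P_{31}=\sigma\,\frac{1+\kappa-q}{2},\qquad P_{32}=\sigma\,\frac{1-\kappa+q}{2},\qquad P_{34}=\sigma,\qquad P_{33}=1-2\sigma .$$

Block $k$ contains an action of infinite depth if and only if $z_k=\infty$.

There are twelve possible pairs $(u_m,\omega_m)$. We may therefore identify $W$ with the numbers in $[0,1]$ having a base 23 expansion with even digits. Elements that first differ in place $m+1$ are then at least $23^{-m-1}$ apart, so (W3) gives (3) in state 4.

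In state 3, place $*$ at $0$ and an affine copy of block $k$ in $[3\cdot2^{-k-1},2^{1-k}]$. Block $k$ is at least $2^{-k-1}$ away from $*$ and from all later blocks, and its data differ from those of $*$ by $O(\rho_k)$. Two elements of block $k$ that first differ in place $m+1$ are at least $2^{-k-1}23^{-m-1}$ apart, and their data differ by $O(\rho_k^3\rho_m)$. Hence (3) holds with absolute constants. By Lemma 3 it suffices to argue with the action sets just described.

*The optimality equations.* Put $t=[\theta]$ and $g=(-1,1,0,t)$. In state 4, and on the blocks of state 3,

$$P_4(a)g-g_4=s(q-[\theta]),\qquad P_3(a)g-g_3=\sigma(q-[\bar\theta]).$$

By (W1), $g$ solves (1). The conserving actions in states 3 and 4 are $*$ and the actions of infinite depth. Write

$$\Delta=v_3-\frac{v_1+v_2}{2},\qquad \Gamma=v_4-\frac{(1-t)v_1+(1+t)v_2}{2},\qquad \Lambda(v)=\Gamma+2t-\frac{\Delta}{8}.$$

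The absolute values of the coefficients of $v$ in $\Lambda$ add up to 2, so

$$|\Lambda(v)-\Lambda(v')|\le2\|v-v'\|. \tag{4}$$

In states 1 and 2, equation (2) holds for all $v$. A conserving action in state 4 has

$$P_4(a)v-v_4=-\frac\Gamma2+\frac{(1+[\omega])\Delta}{16},$$

where $[\omega]=0$, or $[\omega]=\rho_k$ with $z_k=\infty$. In state 3, the action $*$ gives equality in (2). A conserving action in block $k$ has $q=\kappa-t$ and $s=\frac12$, and so

$$r_3(a)+P_3(a)v-v_3=\rho_k+\tfrac12\rho_k^3(\Gamma-2\Delta).$$

If all entries of $z$ are finite, (2) therefore reduces to

$$\Lambda(v)=0. \tag{5}$$

If $z_k=\infty$, it reduces to

$$\Lambda(v)=\max\{0,\ \rho_k\Delta/8\},\qquad \tfrac{15}{8}\Delta+2t-\Lambda(v)\ge2\rho_k^{-2}. \tag{6}$$

We can choose $\Delta$ and $\Lambda$ freely through $v_3$ and $v_4$. Hence both (5) and (6) have solutions, the latter with $\Delta$ large. All models of the family are thus solvable, with $g^*=g$.

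In (6) we have $\Lambda\ge0$, $2t<\frac23$ and $\rho_k^{-2}\ge16$. It follows that $\Delta\ge\rho_k^{-2}$, and then

$$\Lambda(v)\ge\frac1{8\rho_k}. \tag{7}$$

*The family hides $\theta$.* Call an action *$m$-shallow* if it is $*$ or has depth at most $m$. By (W2), the set of $m$-shallow actions and their data depend only on $\theta_1,\dots,\theta_{m+1}$ and the numbers $\min(z_k,m+1)$. Since $z_k\ge k$, only the indices $k\le m$ matter. So this set and these data are locally constant in $(\theta,z)$.

Queries in states 1 and 2, and the evaluation of $*$, have constant answers. Consider an evaluation at $(u,\omega)$ in state 4 or in a block. If $u$ is neither $\theta$ nor $\bar\theta$, then for some $m$ the action is $m$-shallow throughout a neighbourhood of $(\theta,z)$. Hence the answer is locally constant.

In state 4 every linear form equals $c+s(\lambda+\mu q)+\nu p$, with coefficients independent of $(\theta,z)$. Forms with $\lambda=\mu=\nu=0$ are constant. The first other form in an improvement query, if there is one, satisfies the hypothesis of Lemma 2 for all but at most one $\theta^0$. Near any other $\theta^0$ its maximizers are $m$-shallow for a fixed $m$. The entire answer is then determined by the $m$-shallow actions and their data.

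In state 3 a linear form takes some value $c$ at $*$, and on block $k$ it equals

$$c+\alpha\rho_k+\rho_k^3\,s(\lambda+\mu q), \tag{8}$$

with coefficients independent of $k,\theta,z$. Initial forms with $\lambda=\mu=0$ have answers independent of $(\theta,z)$, and their maximizers consist of whole blocks and possibly $*$. For the first form with $(\lambda,\mu)\neq(0,0)$, maximizing within a block means maximizing $s(\lambda+\mu q)$. After excluding at most one value of $\theta$, apply Lemma 2 to $\bar\theta$. Since that lemma holds for every tree, one $m$ serves for all blocks. Again the answer is locally determined by the $m$-shallow actions.

*Choice of the model.* Fix $\theta$ as in Lemma 1. Suppose that for each $z\in Z$ at least one of the two inequalities in the theorem is false. Then

$$\limsup_n\Lambda(v^{(n)})\le2K\quad\text{if all entries of } z \text{ are finite}, \tag{9}$$

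$$\liminf_n\Lambda(v^{(n)})\ge\frac1{8\rho_k}-2K\quad\text{if } z_k=\infty. \tag{10}$$

If the first inequality is false, this follows from (4), (5) and (7). If the second is false, then $v^{(n)}$ satisfies (5) or (6) up to errors tending to zero, and the derivation of (7) applies with such errors.

We construct $z$ in stages, starting with $k=1$. Suppose that finite entries $z_1,\dots,z_{k-1}$ have been fixed, and consider the parameter

$$(z_1,\dots,z_{k-1},\infty,k+1,k+2,\dots)\in Z .$$

By (10) there is an $n\ge k$ for which

$$\Lambda(v^{(n)})\ge\frac1{8\rho_k}-2K-1. \tag{11}$$

Since $v^{(n)}$ is locally constant, there are a finite $z_k$ and a $k'>k$ such that $v^{(n)}$ has this same value for all parameters in $Z$ beginning with $z_1,\dots,z_k,k+1,\dots,k'-1$. Fix these entries and continue with $k'$ in place of $k$.

The resulting $z$ has only finite entries, and it satisfies (11) for every stage. So $\Lambda(v^{(n)})$ is unbounded above, contradicting (9). □

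## 5. CONVERGENCE IN THE BOUNDED CASE.

The preceding proof uses models in which all solutions are large. If a bound on some solution is known, the distance to $V$ can be made to tend to zero (Theorem 3(b)). Even then, oscillation of the relative value vectors cannot be avoided.

**THEOREM 2.** *For every procedure there is a smooth model with five states, having a solution with $\|v\|\le1$, in which $v^{(n)}$ does not converge to a point of $V$.*

**PROOF.** Let $Z'$ be the set of pairs $(z,z')\in Z_0\times Z_0$ in which at least one of $z,z'$ has no infinite entry. Change the model of Section 4 as follows.

- In state 4, use the tree of all-zero words.
- In block $k$ of state 3, move probability $\rho_k$ from $P_{33}$ to $P_{35}$.
- Define state 5 like state 3, with $z'$ in place of $z$ and the roles of states 3 and 5 exchanged.

Linear forms in states 3 and 5 still have the shape (8), and (3) still holds. Hence this family hides $\theta$ and extends to a family of smooth models.

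The vector $g=(-1,1,0,t,0)$ solves (1), and the conserving actions are described as before. Equation (2) amounts to $\Lambda(v)=0$ together with

$$\begin{aligned}1+v_5-v_3+\tfrac12\rho_k^2(\Gamma+v_1+v_2-2v_3)&\le0\quad\text{whenever } z_k=\infty,\\ 1+v_3-v_5+\tfrac12\rho_k^2(\Gamma+v_1+v_2-2v_5)&\le0\quad\text{whenever } z'_k=\infty.\end{aligned} \tag{12}$$

If $z'$ has no infinite entry, then $v=(0,0,1,\frac18-2t,0)$ is a solution. If $z$ has none, then $v=(0,0,0,-2t,1)$ is a solution. Both have norm 1.

If $z$ has infinitely many infinite entries, letting $k\to\infty$ in (12) shows that $v_3-v_5\ge1$ on $V$. If $z'$ has infinitely many, then $v_3-v_5\le-1$ on $V$.

Fix $\theta$ as in Lemma 1, and suppose that $v^{(n)}$ converges to a point of $V$ for every pair in $Z'$. Assume that the first $k-1$ entries of both sequences have been given finite values. Complete them by $z_j=\infty$ and $z'_j=j$ for $j\ge k$. For this pair there is an $n\ge k$ with $v^{(n)}_3-v^{(n)}_5>\frac12$. By local constancy, we can extend both initial segments, by finite entries and to a common greater length, so that this inequality holds for all their completions in $Z'$.

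At the next stage exchange the roles of $z$ and $z'$, securing $v_3^{(n)}-v_5^{(n)}<-\frac12$ for some $n$, and continue alternately. The resulting pair has only finite entries and so belongs to $Z'$. For this pair each of the two inequalities holds for infinitely many $n$, contradicting convergence. □

## 6. CASES IN WHICH A SOLUTION CAN BE OBTAINED.

We use two known facts. The first is the penalty principle: if $\varphi$ and $\psi$ are continuous on a compact set and $\max\varphi=0$, then

$$\lim_{M\to\infty}\max(\psi+M\varphi)=\max\{\psi:\varphi=0\}. \tag{13}$$

The second is a special case of Ishikawa's theorem [11]: if a nonexpansive map $H$ of a finite-dimensional normed space has a fixed point, then the iterates of $\frac12(I+H)$ converge to a fixed point from every starting point.

For a solvable model define

$$(T_Mw)_i=\max_{a\in A(i)}\big[r_i(a)+P_i(a)w+M(P_i(a)g^*-g^*_i)\big]-g_i^* .$$

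The maps $T_M$ and $T$ are nonexpansive. By (13), $T_M\to T$ pointwise, and hence uniformly on bounded sets.

**LEMMA 4.** *For each $\varepsilon>0$ there is a routine which, in every solvable model, returns a policy $f$ and a vector $h$ with $g(f)\le g^*\le h\le g(f)+\varepsilon$.*

**PROOF.** Call a pair $(h,w)$ of rational vectors *feasible* if, for all $i$ and $a$,

$$P_i(a)h\le h_i,\qquad r_i(a)+P_i(a)w\le h_i+w_i .$$

Feasibility is decided by $2N$ improvement queries. It implies $g(f)\le\Pi(f)h\le h$ for all $f$, and so $g^*\le h$.

Some feasible pair has $h\le g^*+\varepsilon/2$. To see this, take $v\in V$ and choose $M$ with $T_Mv\le v+\varepsilon/8$. A rational vector $w$ within $\varepsilon/16$ of $v+Mg^*$ then satisfies

$$r_i(a)+P_i(a)w\le g_i^*+w_i+\varepsilon/4 .$$

On the finite set of values of $g^*$, choose a strictly increasing, strictly concave function $\psi$ with $y+\varepsilon/4<\psi(y)<y+\varepsilon/2$. These requirements are finitely many strict inequalities, so the values of $\psi$ can be taken rational. Extend $\psi$ piecewise linearly and put $h_i=\psi(g_i^*)$. Jensen's inequality and (1) give $P_i(a)h\le\psi(P_i(a)g^*)\le h_i$. Thus $(h,w)$ is feasible.

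Next, for each $i$ and each nonempty $C\subset E$, obtain the maximizers of $\sum_{j\in C}P_{ij}(a)$ and choose a countable dense subset of them. List the countably many policies that use only chosen actions. Taking for $C$ the supports of the rows of an optimal policy, we see that this policy is a limit of listed policies with the same positive transitions. The Cesàro limit is continuous on the stochastic matrices with a given zero pattern. So some listed policy has $g(f)\ge g^*-\varepsilon/2$.

The routine alternately tests rational pairs and evaluates listed policies. It stops when it has found a feasible pair and a policy with $h\le g(f)+\varepsilon$. □

**THEOREM 3.**

*(a) There is a double sequence of routines, with outputs $v^{(k,M)}$, such that in every solvable model $\lim_k\lim_M v^{(k,M)}$ exists and belongs to $V$.*

*(b) For every $B$ there is a procedure with $\operatorname{dist}(v^{(n)},V)\to0$ in every model that has a solution with $\|v\|\le B$.*

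*(c) For each of the following classes of solvable models there is a procedure that converges to a point of $V$ in every model of the class:*

1. *models with at most three states, or in which $g^*$ takes at most two values;*
2. *models with $A(i)=[0,1]$ and data that are real analytic on this closed interval;*
3. *models in which the number of minimal closed sets of $P(f)$ is continuous in $f$.*

**PROOF.** Let $\tilde T_M$ be obtained from $T_M$ by replacing $g^*$ with the vector $h$ of Lemma 4 for $\varepsilon=M^{-2}$. This map is nonexpansive and can be evaluated by $N$ improvement queries. It satisfies $\|\tilde T_Mw-T_Mw\|\le2/M$ for all $w$.

(a) Put

$$v^{(k,M)}=\big(\tfrac12(I+\tilde T_M)\big)^k0,\qquad w^{(k)}=\big(\tfrac12(I+T)\big)^k0 .$$

By nonexpansiveness,

$$\|v^{(k,M)}-w^{(k)}\|\le\sum_{j<k}\|\tilde T_Mw^{(j)}-Tw^{(j)}\|. \tag{14}$$

Thus $\lim_Mv^{(k,M)}=w^{(k)}$. By Ishikawa's theorem, $w^{(k)}$ converges to a point of $V$.

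(b) Let $v^{(n)}$ minimize $\|\tilde T_nw-w\|$ over a finite $1/n$-net in the ball $\|w\|\le B$. This ball meets $V$, and $\tilde T_n\to T$ uniformly on it. Hence $\|Tv^{(n)}-v^{(n)}\|\to0$. The sequence is bounded and all its accumulation points lie in $V$.

(c1) The $n$-th routine computes $g^*$ to within $n^{-2}$. It regards two numbers as equal when their estimates are compatible with equality, and otherwise orders them as their estimates. Any fixed comparison between components of $g^*$, or with a known number, is then decided correctly for all large $n$. We may therefore suppose that the outcomes of finitely many such comparisons are known.

One improvement query gives $b_i$, the largest reward of an action with $P_{ii}=1$, where $b_i=-\infty$ if there is no such action.

Suppose first that $g^*$ takes at most two values, or that $g^*=b$. We then know exactly a vector with the same maximizers in (1) as $g^*$. In the first case it is the indicator of the set where $g^*$ is largest, and in the second it is $b$. Nested improvement queries now give $Tw+g^*$ exactly, and hence $Tw$ to within $n^{-2}$. So the $n$-th routine can compute $w^{(n)}$ to within $1/n$.

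In the remaining case $N=3$, $g^*\ne b$, and we may number the states so that $g^*_1<g^*_2<g^*_3$. In states 1 and 3 the conserving actions are exactly those with $P_{ii}=1$. There (2) says $b_i=g_i^*$ and does not restrict $v$. In state 2, (2) gives $b_2\le g_2^*$, and therefore $b_2<g_2^*$.

The set $V$ is invariant under adding constants and multiples of $g^*$, so it contains a vector $(0,y^*,0)$. The number $y^*$ is a zero of the nonincreasing function

$$\eta(y)=(T(0,y,0))_2-y=\max_{a\in A_{g^*}(2)}\big[r_2(a)-g_2^*-(1-P_{22}(a))y\big].$$

If $y<y'$ were both zeros, a maximizing action at $y'$ would have $P_{22}=1$ and reward $g_2^*$, contrary to $b_2<g_2^*$. So $\eta$ is positive to the left of $y^*$ and negative to the right.

The functions $\eta_n(y)=(\tilde T_n(0,y,0))_2-y$ are nonincreasing and converge pointwise to $\eta$. Let $y_n$ be the smallest point of $\{j/n: j\in\mathbb Z,\ |j|\le n^2\}$ at which $\eta_n\le0$, or $0$ if there is none. Then $(0,y_n,0)\to(0,y^*,0)$.

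(c2) The analytic function $\delta_i(a)=g_i^*-P_i(a)g^*$ is nonnegative and has a zero. Either it vanishes identically, or it has finitely many zeros, each of finite order. Hence there are $C,c>0$, with $c\le1$, such that for all $i$ and $a$,

$$\operatorname{dist}(a,A_{g^*}(i))\le C\,\delta_i(a)^c .$$

Let $w$ range over a bounded set. Comparison with a conserving action shows that a maximizer in $(T_Mw)_i$ has $\delta_i(a)=O(1/M)$. It therefore lies within $O(M^{-c})$ of a conserving action. Since the data are Lipschitz, $\|\tilde T_Mw-Tw\|=O(M^{-c})$.

The sequence $w^{(j)}$ is bounded, so the right side of (14) is $O(kM^{-c})$. Consequently $v^{(n,2^n)}$ converges to a point of $V$. This procedure needs no knowledge of $C$ or $c$.

(c3) The matrix $\Pi(f)$ is the projection onto the kernel of $I-P(f)$ along its range. The dimension of this kernel is the number of minimal closed sets, so it is locally constant, and $\Pi(f)$ is continuous in $f$. The $\beta$-discounted reward of $f$ equals $g(f)/(1-\beta)+d_\beta(f)$, where

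$$d_\beta(f)=\big(I-\beta(P(f)-\Pi(f))\big)^{-1}(I-\Pi(f))\,r(f)$$

is jointly continuous in $f$ and $\beta\in[0,1]$.

Let $U_\beta$ be the maximal discounted reward, and put $w_\beta=U_\beta-g^*/(1-\beta)$. Componentwise,

$$w_\beta=\max_f\Big[d_\beta(f)+\frac{g(f)-g^*}{1-\beta}\Big].$$

Since $d_\beta\to d_1$ uniformly, (13) shows that $w_\beta$ converges as $\beta\uparrow1$. For $\beta=M/(M+1)$ the discounted optimality equation reads $w_\beta=T_M(\beta w_\beta)$, so the limit belongs to $V$.

The $M$-th routine computes $U_\beta$ to within $1/M$ by successive approximations, and $g^*$ to within $M^{-2}$ by Lemma 4. This gives $w_\beta$ to within $3/M$. □

We remark that the first case in the proof of (c1) applies to every solvable model once $g^*$ is supplied exactly. Thus $g^*$ can be computed to any prescribed accuracy, and its exact value would yield a solution in one limit. Theorem 1 shows that no procedure in the sense of Section 3 merges these two limits into one.
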